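# Monotone Splitting SQP Algorithms with Dual Descent: Escape from Feasibility and the Exceptional Initial Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone splitting SQP algorithms and the unscaled dual descent augmented Lagrangian method reverse the sign of the classical multiplier update. Their convergence theorems need the multipliers to have a bounded subsequence. We study when this happens, for nonconvex problems with linear constraints over compact convex sets. Firstly, every run either approaches the KKT set or escapes: the multipliers grow linearly, and the averaged iterates approach stationary points of the problem of *maximizing* the constraint violation. Secondly, for a large penalty and a small dual step, a run can avoid escape only if its initial multiplier is already near the convex hull of the true multipliers. Thirdly, for constant steps, the successful initial multipliers of a convex problem form a nonexpansive image of its multiplier set. For nondegenerate nonconvex problems over polytopes and large parameters, exactly one initial multiplier succeeds. Finally, under any admissible matrices and line search, random errors of any small size $\varepsilon$ in the multiplier update cause escape almost surely. For almost all data, the expected escape time is $O(\log(1/\varepsilon))$.

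## 1 Introduction

Consider the two-block problem
$$\min\{f_1(x)+f_2(y)\mid A_1x+A_2y=b_1,\ x\in\mathcal X,\ y\in\mathcal Y\},$$
where $f_1,f_2$ are smooth and $\mathcal X,\mathcal Y$ are closed and convex. With $r=A_1x+A_2y-b_1$, its augmented Lagrangian function (ALF) is $f_1+f_2-\lambda^\top r+\frac\beta2\|r\|^2$. The alternating direction method of multipliers (ADMM) decreases the ALF in each block and then sets
$$\lambda_{k+1}=\lambda_k-\xi r_{k+1},\qquad \xi>0. \tag{1.1}$$
This update increases the ALF, which is the main obstacle in the nonconvex case. The increase can be controlled by a smooth unconstrained block [8], by an added proximal term [6], or by a subtransversality condition [7].

Another line of work removes the obstacle by using *dual descent*,
$$\lambda_{k+1}=\lambda_k+\xi r_{k+1}, \tag{1.2}$$
so that the ALF decreases monotonically. Jian et al. used this idea in splitting sequential quadratic programming (SQP) algorithms [2, 3]; see also [4].

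The algorithms of Jian, Ma, Xu and Han [1] treat general linear constraints. First, one small quadratic subproblem is solved for each block. Second, an Armijo search is made on the ALF. Third, the multiplier is updated by (1.2). It is proved that every accumulation point of the primal-dual sequence is a KKT pair. The existence of such a point is not addressed, and iteration complexity is left for future work.

Sun and Sun [5] combine (1.2) with a proximal gradient step in their unscaled dual descent method (UDD-ALM). They obtain $O(\epsilon^{-2})$ complexity under a regularity condition at a primal limit point, which yields a bounded subsequence of multipliers. They note that the dual step seems to affect this condition, and leave the behavior of the method as an open issue.

The question for both methods is therefore whether the multipliers stay bounded. KKT pairs are typically saddle points of the ALF, so one may expect a negative answer. However, the saddle avoidance theorems in [9, 10, 11] need a locally smooth iteration and a step size that is eventually constant, and they do not say where the iterates go instead. Here the iteration is nonsmooth, the matrices are arbitrary, and the step size comes from a line search. Section 6.1 shows that the line search can even make a whole interval of initial multipliers succeed.

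This work answers the question as follows.

(i) A run either is bounded, with only KKT accumulation points, or escapes to the boundary of the set of attainable residuals (Theorem 1).

(ii) A bounded run must start near the convex hull of the Lagrange multipliers if $\beta$ is large and $\xi$ is small. For convex problems no condition on $\beta$ is needed (Theorem 2).

(iii) For constant steps, the successful initial multipliers are determined exactly for convex problems (Theorem 3), and for nondegenerate nonconvex problems with a large dual step (Theorem 4). For any dual step and generic data, the successful initial points form a compact null set (Theorem 5).

(iv) Arbitrarily small random errors in (1.2) make every implementation escape almost surely, generically in logarithmic time (Theorem 6).

These results do not contradict the theorems of [1, 5]. They show that the hypotheses of those theorems hold only exceptionally.

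Section 2 states the algorithm and Section 3 analyzes it. Section 4 treats constant steps and Section 5 treats inexact updates. Applications and conclusions are in Sections 6 and 7.

**Notation.** Norms are Euclidean, $\|d\|_H^2=d^\top Hd$, and $\operatorname{osc}g=\max_Ug-\min_Ug$. A null set has Lebesgue measure zero. The positive constants $C$ and $c_0$ may change from line to line.

## 2 Motivation and algorithm

The problem of [1] has the additional constraint $\underline z\le B_1x+B_2y\le\bar z$. With the slack $z=B_1x+B_2y$, $u=(x,y,z)$ and $U=\mathcal X\times\mathcal Y\times[\underline z,\bar z]$, it is the case $g=0$ of
$$\varphi^*=\min\{\varphi(u):=f(u)+g(u)\mid r(u):=Au-b=0,\ u\in U\},\tag{2.1}$$
where $A\in\mathbb R^{m\times n}$ and $m\ge1$. The term $g$ is included to cover [5]. The following assumption holds throughout.

**Assumption 1.** The set $U$ is compact and convex, $g$ is convex and continuous on $U$, and $f$ is $C^1$ near $U$ with $\nabla f$ Lipschitz on $U$. Moreover, $0\in\operatorname{int}r(U)$.

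The last condition holds if $A$ has full row rank and some feasible point is interior to $U$. Let $R_0$ be the radius of the largest ball about $0$ in $r(U)$, and let $R_1=\max_U\|r\|$. Then
$$R_0\|\lambda\|\le h(\lambda):=\max_{v\in U}\lambda^\top r(v)\le R_1\|\lambda\|.$$
Put $F=f+\frac\beta2\|r\|^2$, and let $\ell>0$ be a Lipschitz constant of $\nabla F$ on $U$. The ALF is
$$\mathcal L(u,\lambda)=F(u)+g(u)-\lambda^\top r(u).$$

Stationarity is measured by the continuous nonnegative function
$$\chi(u,\mu)=\max_{v\in U}\{(\nabla f(u)-A^\top\mu)^\top(u-v)+g(u)-g(v)\}.$$
The set $\mathcal W$ of KKT pairs is defined by $r(u)=0$ and $\chi(u,\mu)=0$. Let $\Lambda$ be the set of all their multipliers. Choosing $v$ with $\mu^\top r(v)=h(\mu)$ gives
$$R_0\|\mu\|-\mu^\top r(u)\le\chi(u,\mu)+K_0,\qquad K_0=\operatorname{diam}U\cdot\max_U\|\nabla f\|+\operatorname{osc}g.\tag{2.2}$$
Hence $\mathcal W$ and $\Lambda$ are compact. By Assumption 1, every global minimizer has a multiplier.

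**Dual descent splitting SQP algorithm**

**Step 0** (Initialization) Choose $\rho,\sigma\in(0,1)$, $\beta,\xi>0$, $0<\underline\eta\le\bar\eta$ and $w_0=(u_0,\lambda_0)\in U\times\mathbb R^m$.

**Step 1** (Solving subproblems) Choose a symmetric $H_k$ with $\underline\eta I\preceq H_k\preceq\bar\eta I$. With $G_k=\nabla F(u_k)-A^\top\lambda_k$, compute
$$\tilde u_{k+1}=\arg\min_{v\in U}\{G_k^\top(v-u_k)+g(v)+\tfrac12\|v-u_k\|_{H_k}^2\},\qquad d_k=\tilde u_{k+1}-u_k.$$

**Step 2** (Computing the step size) Let $t_k$ be the largest $t\in\{1,\sigma,\sigma^2,\dots\}$ with
$$\mathcal L(u_k+td_k,\lambda_k)\le\mathcal L(u_k,\lambda_k)-\rho t\|d_k\|_{H_k}^2.\tag{2.3}$$

**Step 3** (Updating) Set $u_{k+1}=u_k+t_kd_k$ and $\lambda_{k+1}=\lambda_k+\xi r(u_{k+1})$, and return to Step 1.

Write $A=(A_x,A_y,A_z)$. The choice
$$H_k=\operatorname{diag}(H_k^x+\beta A_x^\top A_x,\ H_k^y+\beta A_y^\top A_y,\ \beta I)$$
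splits Step 1 and gives Algorithms A and B of [1]. We omit their stopping test, since KKT pairs are fixed points.

The optimality condition of Step 1 is
$$(G_k+H_kd_k)^\top(v-\tilde u_{k+1})+g(v)-g(\tilde u_{k+1})\ge0\qquad\forall v\in U.\tag{2.4}$$
Thus $s_k:=-G_k^\top d_k+g(u_k)-g(\tilde u_{k+1})\ge\|d_k\|_{H_k}^2$. For $t\in[0,1]$ we also have
$$\mathcal L(u_k+td_k,\lambda_k)\le\mathcal L(u_k,\lambda_k)-ts_k+\tfrac\ell2t^2\|d_k\|^2.\tag{2.5}$$
It follows that $t_k\ge\min\{1,2\sigma(1-\rho)\underline\eta/\ell\}$.

**Remark 1.** We call $\{w_k=(u_k,\lambda_k)\}$ a *run* whenever Steps 1 and 3 are used with steps $t_k\in[\underline t,1]$ satisfying (2.3), for a fixed $\underline t>0$. This includes the Armijo rule. It also includes UDD-ALM for affine constraints, where $t_k=1$ and $H_k$ is a multiple of $I$.

## 3 Convergence analysis

Write $r_k=r(u_k)$ and $\mathcal L_k=\mathcal L(w_k)$, and define
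$$\mu_k=\lambda_k-\beta r_k,\qquad\chi_k=\chi(u_k,\mu_k),\qquad\Delta_k=\mathcal L_k-\mathcal L(u_{k+1},\lambda_k)+\xi\|r_{k+1}\|^2.$$
Then $G_k=\nabla f(u_k)-A^\top\mu_k$, and Step 3 gives $\mathcal L_{k+1}=\mathcal L_k-\Delta_k$. The first two lemmas do not use the form of the multiplier update.

**Lemma 1.** With constants independent of $\xi$ and $w_0$,
$$\Delta_k\ge c_0\|d_k\|^2+\xi\|r_{k+1}\|^2,\qquad s_k\le C\Delta_k,\qquad\chi_k\le C(\Delta_k+\sqrt{\Delta_k}).$$

**Proof.** The first inequality follows from (2.3). By (2.5), $t_ks_k\le\Delta_k+\frac\ell2\|d_k\|^2$, which gives the second. By (2.4),
$$G_k^\top(u_k-v)+g(u_k)-g(v)\le s_k+\bar\eta\|d_k\|\,\|v-\tilde u_{k+1}\|\qquad\forall v\in U.\tag{3.1}$$
Maximizing over $v$ gives the third. □

**Lemma 2.** Suppose that $\|\lambda_{k+1}-\lambda_k\|\le J$ for all $k$. There are $C$ and $k_0$, depending on $J$ but not on $w_0$, such that
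$$0\le h(\lambda_k)-\lambda_k^\top r_j\le2R_1(1-\underline t)^k\|\lambda_0\|+C\qquad(j=k,k+1),\tag{3.2}$$
$$\mathcal L_{k_0}\le C-\tfrac12R_0\|\lambda_0\|.\tag{3.3}$$

**Proof.** The function $\delta(u,\lambda)=h(\lambda)-\lambda^\top r(u)$ is nonnegative, affine in $u$, and $2R_1$-Lipschitz in $\lambda$. All terms of (2.4) other than $\lambda_k^\top A(v-\tilde u_{k+1})$ are bounded, so $\delta(\tilde u_{k+1},\lambda_k)\le C$. Therefore
$$\delta(u_{k+1},\lambda_k)\le(1-\underline t)\delta(w_k)+C,\qquad\delta(w_{k+1})\le\delta(u_{k+1},\lambda_k)+2R_1J.$$
Since $\delta(w_0)\le2R_1\|\lambda_0\|$, induction gives (3.2).

Choose $k_0\ge1$ with $2R_1(1-\underline t)^{k_0}\le R_0/2$. As $h(\lambda_{k_0})\ge R_0(\|\lambda_0\|-k_0J)$, we get $\lambda_{k_0}^\top r_{k_0}\ge\frac12R_0\|\lambda_0\|-C$. This proves (3.3). □

**Theorem 1.** Every run satisfies exactly one of the following.

(B) *The run is bounded.* In this case $\mathcal L_k\ge\varphi^*$ for all $k$, $w_{k+1}-w_k\to0$, and all accumulation points lie in $\mathcal W$.

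(E) *The run escapes:* $\mathcal L_k\to-\infty$, and for some $R_\infty\in[R_0,R_1]$,
$$\frac{\|\lambda_k\|}{\xi k}\to R_\infty,\qquad\liminf_k\|r_k\|\ge R_\infty.$$
Every accumulation point $\bar u$ of $\bar u_k=\frac1k\sum_{j=1}^ku_j$ satisfies $\|r(\bar u)\|=R_\infty$ and is stationary for $\max_U\|r\|^2$, that is, $r(\bar u)^\top A(v-\bar u)\le0$ for all $v\in U$.

**Proof.** Lemma 2 applies with $J=\xi R_1$. Suppose first that $\{\mathcal L_k\}$ is bounded below. Then $\Delta_k\to0$, so $d_k,r_k,\chi_k\to0$. By (3.2), $(R_0-\|r_k\|)\|\lambda_k\|$ is bounded above, so the run is bounded. Its accumulation points are KKT pairs by continuity. Hence $\mathcal L_k$ decreases to the value of $\varphi$ at a feasible point, and (B) holds.

Otherwise $V_k:=-\mathcal L_k\to\infty$. Since $V_k=\lambda_k^\top r_k+O(1)$, we have $n_k:=\|\lambda_k\|\to\infty$. For large $k$ put $\hat\lambda_k=\lambda_k/n_k$ and $\psi_k=V_k/n_k>0$. Convexity of the norm gives
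$$\xi\hat\lambda_k^\top r_{k+1}\le n_{k+1}-n_k\le\xi\hat\lambda_{k+1}^\top r_{k+1}.\tag{3.4}$$
By (3.2) the left side is eventually at least $\xi R_0/2$, so $1/n_k=O(1/k)$. Using (3.2) again, the numbers $\psi_k$, $h(\hat\lambda_k)$, $\hat\lambda_k^\top r_k$ and $\hat\lambda_k^\top r_{k+1}$ differ by $O(1/k)$. Consequently
$$n_k(\psi_{k+1}-\psi_k)=\Delta_k-\psi_{k+1}(n_{k+1}-n_k)\ge\xi\|r_{k+1}\|^2-\xi(\hat\lambda_{k+1}^\top r_{k+1})^2-\frac Ck\ge-\frac Ck.$$
Thus $\psi_{k+1}\ge\psi_k-C/k^2$, and the bounded sequence $\psi_k$ converges to some $R_\infty\in[R_0,R_1]$.

Now (3.4) gives $n_k/(\xi k)\to R_\infty$, and $\|r_k\|\ge\hat\lambda_k^\top r_k\to R_\infty$. Finally,
$$r(\bar u_k)=\frac{\lambda_k-\lambda_0}{\xi k}=R_\infty\hat\lambda_k+o(1).$$
Since $h(\hat\lambda_k)\to R_\infty$, we obtain $h(r(\bar u))=R_\infty^2=\|r(\bar u)\|^2$. This is the stated stationarity. □

**Remark 2.** If $u_0$ is a global minimizer and $\lambda_0$ is not one of its multipliers, then the run escapes. Indeed, $\mathcal L_0=\varphi^*$ and $\chi_0>0$, so $\mathcal L_1<\varphi^*$ by Lemma 1.

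We next locate the initial multipliers of bounded runs. Put $K_1=K_0+\operatorname{osc}\varphi$ and
$$\nu=\max_{u,v\in U}\{f(u)+\nabla f(u)^\top(v-u)-f(v)\}\ge0.$$
Note that $\nu=0$ when $f$ is convex on $U$.

**Lemma 3.** Let $\xi\le\beta$. Every bounded run satisfies $\sum_k\chi_k^2\le C$, with $C$ independent of $\xi$ and $w_0$, and
$$R_0\|\mu_k\|\le\chi_k+K_1,\qquad(\mathcal L_k-\varphi^*)+\tfrac\beta2\|r_k\|^2\le\chi_k+\nu.\tag{3.5}$$

**Proof.** Take $J=\beta R_1$. Since $\mathcal L_{k_0}\ge\varphi^*$, (3.3) bounds $\|\lambda_0\|$. Hence $\sum_k\Delta_k\le\mathcal L_0-\varphi^*\le C$, and Lemma 1 bounds $\sum_k\chi_k^2$.

Next, $\varphi^*\le\mathcal L_k=\varphi(u_k)-\mu_k^\top r_k-\frac\beta2\|r_k\|^2$. Thus $\mu_k^\top r_k\le\operatorname{osc}\varphi$, and (2.2) gives the first part of (3.5). Taking a global minimizer for $v$ in the definition of $\chi$ gives $\chi_k\ge\varphi(u_k)-\varphi^*-\nu-\mu_k^\top r_k$, which is the second part. □

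**Theorem 2.** There is a nondecreasing function $\omega$ with $\omega(s)\to0$ as $s\downarrow0$, depending only on problem (2.1), such that every bounded run with $\xi\le\beta$ satisfies
$$\operatorname{dist}(\lambda_0,\operatorname{conv}\Lambda)\le\omega\Big(\frac\nu\beta+C\sqrt\xi\Big).$$
Here $C$ depends only on the problem and on $\beta,\rho,\underline t,\underline\eta,\bar\eta$.

**Proof.** Put $\theta=\xi/\beta$. Step 3 can be written as $\lambda_{k-1}=(1-\theta)\lambda_k+\theta\mu_k$. As in the Lyapunov–Perron method, boundedness lets us solve this recursion in terms of the future:
$$\lambda_0=\sum_{k\ge1}a_k\mu_k,\qquad a_k=\theta(1-\theta)^{k-1},\qquad\sum_{k\ge1}a_k=1.\tag{3.6}$$

Let $E(u,\mu)=\chi(u,\mu)+\frac12\|r(u)\|^2$. We claim that for each $\epsilon>0$ there is $M_\epsilon>0$ with
$$\operatorname{dist}(\mu,\Lambda)\le\epsilon+M_\epsilon E(u,\mu)\quad\text{whenever }R_0\|\mu\|\le\chi(u,\mu)+K_1.\tag{3.7}$$
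Otherwise there are such pairs with $\operatorname{dist}(\mu^j,\Lambda)>\epsilon+jE(u^j,\mu^j)$. The left side is at most $C(1+E(u^j,\mu^j))$, so $E(u^j,\mu^j)\to0$. The pairs are then bounded and accumulate in $\mathcal W$, a contradiction. Define $\omega(s)=\inf_{\epsilon>0}(\epsilon+M_\epsilon s)$.

Since $a_k\le\theta$, Lemma 3 and the Cauchy–Schwarz inequality give
$$\sum_ka_kE(u_k,\mu_k)\le\frac\nu\beta+\Big(1+\frac1\beta\Big)\Big(\theta\sum_k\chi_k^2\Big)^{1/2}\le\frac\nu\beta+C\sqrt\xi.$$
By (3.5), inequality (3.7) applies to each $(u_k,\mu_k)$. The result follows from (3.6) and the convexity of the distance to $\operatorname{conv}\Lambda$. □

Identity (3.6) explains the failure. Under the classical update (1.1), the multiplier averages past multiplier estimates. Under dual descent, it must equal an average of the future ones.

## 4 The algorithm with constant steps

In this section $H_k\equiv H$ and $t_k\equiv t\in(0,1]$. Then $w_{k+1}=\mathcal T(w_k)$ for a Lipschitz map $\mathcal T$. Let $\mathcal G$ be the set of initial points of bounded runs, and let $\mathcal G(u_0)=\{\lambda_0\mid(u_0,\lambda_0)\in\mathcal G\}$.

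**Lemma 4.** Suppose that (2.3) always holds with the step $t$. Given $u_0\in U$, $N\ge1$ and $\lambda\in\mathbb R^m$, some run from $u_0$ has $\lambda_N=\lambda$. Moreover, $\mathcal G$ is compact and every $\mathcal G(u_0)$ is nonempty.

**Proof.** The map $\lambda_0\mapsto\lambda-(\lambda_N-\lambda_0)$ is continuous and bounded. Brouwer's theorem gives a fixed point, which proves the first claim.

By Theorem 1, $\mathcal G$ is defined by the closed conditions $\mathcal L_k\ge\varphi^*$, and it is bounded by (3.3). For each $N\ge k_0$ take a run from $u_0$ with $\lambda_N=0$. It satisfies $\mathcal L_k\ge\min_U(F+g)$ for $k\le N$. By (3.3), the initial multipliers of these runs have an accumulation point. The run from that point has $\mathcal L_k$ bounded below, so it is bounded. □

To compare two runs, let $p_k,q_k,e_k,\gamma_k$ be the differences of their values of $u_k,\lambda_k,d_k,\nabla F(u_k)$, respectively. With $\tau=1/t-1$, define
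$$Q(p,q)=\frac1\xi\|q\|^2+2\tau q^\top Ap-\frac1t\|p\|_H^2,\qquad Q_k=Q(p_k,q_k).$$
This is an indefinite counterpart of the contraction norm of convex ADMM. Indefinite forms that increase along pairs of trajectories are a classical tool in dynamics [15].

**Lemma 5.** The number $\pi_k=(A^\top q_k-\gamma_k-He_k)^\top(p_k+e_k)$ is nonnegative, and
$$Q_{k+1}-Q_k\ge2\pi_k+2\gamma_k^\top(p_k+e_k)+(2-t)\|e_k\|_H^2.\tag{4.1}$$

**Proof.** Write (2.4) for each run, with $v$ equal to the other run's subproblem solution, and add. This gives $\pi_k\ge0$.

Drop the index $k$. We have $p^+=p+te$, $q^+=q+\xi Ap^+$ and $p+e=p^++\tau(p^+-p)$. Also,
$$2q^\top Ap^+\le\frac{\|q^+\|^2-\|q\|^2}\xi,\qquad q^\top Ap^+\le(q^+)^\top Ap^+,\qquad\frac{\|p^+\|_H^2-\|p\|_H^2}t=2e^\top Hp+t\|e\|_H^2.$$
Hence $Q^+-Q\ge2q^\top A(p+e)-2e^\top Hp-t\|e\|_H^2$, which is (4.1). □

### 4.1 Convex problems

**Theorem 3.** Suppose that for some $\kappa\in(0,4-2t)$ and all $u,v\in U$,
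$$(\nabla F(u)-\nabla F(v))^\top(u-v)\ge\kappa^{-1}\|\nabla F(u)-\nabla F(v)\|_{H^{-1}}^2.\tag{4.2}$$
Then for each $u_0\in U$ there is a bijection $\Gamma:\Lambda\to\mathcal G(u_0)$ with
$$\|\Gamma(\lambda)-\Gamma(\lambda')\|\le\|\lambda-\lambda'\|.$$
The run from $(u_0,\Gamma(\lambda))$ converges to a KKT pair with multiplier $\lambda$. In particular, if the multiplier is unique, exactly one $\lambda_0$ gives convergence and all other runs from $u_0$ escape.

Condition (4.2) holds if $f$ is $C^2$ and $0\preceq\nabla^2F\preceq\kappa H$ on $U$.

**Proof.** By (4.2), $F$ is convex on $U$, and (2.5) holds with $\kappa\|d_k\|_H^2$ in place of $\ell\|d_k\|^2$. Since $t\kappa<2$, (2.3) holds with $\rho=1-t\kappa/2$. By convexity, $\mathcal W=U^*\times\Lambda$, where $U^*$ is the solution set, and $\mathcal L\ge\varphi^*$ on $U\times\Lambda$.

Condition (4.2) also gives $\gamma_k^\top(p_k+e_k)\ge-\frac\kappa4\|e_k\|_H^2$. By Lemma 5, $Q_k$ is nondecreasing for any two runs.

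First, we show that a bounded run converges. Every $w^*\in\mathcal W$ is a constant run, so $Q(w_k-w^*)$ has a limit. Two accumulation points $(u',\lambda')$ and $(u'',\lambda'')$ lie in $\mathcal W$, and therefore satisfy
$$\frac{\|\lambda'-\lambda^*\|^2}\xi-\frac{\|u'-u^*\|_H^2}t=\frac{\|\lambda''-\lambda^*\|^2}\xi-\frac{\|u''-u^*\|_H^2}t\qquad\forall(u^*,\lambda^*)\in U^*\times\Lambda.$$
Subtracting the cases $\lambda^*=\lambda'$ and $\lambda^*=\lambda''$ gives $\lambda'=\lambda''$. Taking $u^*=u'$ then gives $u'=u''$.

Second, two bounded runs from $u_0$ have $p_0=0$ and $Ap_k\to0$. Hence
$$\|q_0\|^2=\xi Q_0\le\xi\lim Q_k\le\lim\|q_k\|^2.$$
So the map $\lambda_0\mapsto\lim\lambda_k$ from $\mathcal G(u_0)$ to $\Lambda$ does not decrease distances.

It remains to show that this map is onto; $\Gamma$ is then its inverse. Fix $\lambda^*\in\Lambda$. For each $N$, Lemma 4 gives a run from $u_0$ with $\lambda_N=\lambda^*$. By monotonicity, for all $k\le N$ and $u^*\in U^*$,
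$$\mathcal L_k\ge\varphi^*,\qquad Q(u_k-u^*,\lambda_k-\lambda^*)\le0.\tag{4.3}$$
The case $k=0$ bounds the initial multipliers. The run from one of their accumulation points satisfies (4.3) for all $k$. It therefore converges to some $(u',\lambda')\in\mathcal W$. Taking $u^*=u'$ and $k\to\infty$ in (4.3) gives $\lambda'=\lambda^*$. □

**Remark 3.** Every Hausdorff measure of $\mathcal G(u_0)$ is at most that of $\Lambda$. For convex $f$, the set $\Lambda$ is the subdifferential of the optimal value as a function of $b$, so it is a singleton for almost every $b$.

### 4.2 Nonconvex problems

**Assumption 2.** The set $U$ is a polytope and $g=0$. Every face of $U$ containing a feasible point has an $m$-dimensional image under $A$.

The condition on faces holds for all $b$ outside finitely many hyperplanes. For boxes it is the linear independence constraint qualification.

**Theorem 4.** Suppose that Assumption 2 holds. Fix $t\in(0,1]$ and a symmetric $\bar H$ with $A^\top A\prec(4-2t)\bar H$, and let $H=\beta\bar H$. There is $\xi_0$ such that, whenever $\xi_0\le\xi\le\beta$, the set $\mathcal G(u_0)$ consists of exactly one point for every $u_0\in U$.

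No convexity or second-order condition is required, and the problem may have infinitely many KKT points.

**Proof.** Change variables so that $\bar H=I$, and divide $\mathcal L$ and $\lambda$ by $\beta$. We obtain the algorithm with objective $\epsilon f$, penalty $1$, matrix $I$ and dual step $\theta$, where
$$\epsilon=1/\beta,\qquad\theta=\xi/\beta\le1,\qquad\epsilon\le\epsilon/\theta\le1/\xi_0.$$
Since $t\|A\|^2<2$, (2.3) holds with a fixed $\rho$ for all small $\epsilon$. The constants below, including those of Lemmas 1–3, are uniform in small $\epsilon$ and in $\theta$. By Lemma 4, only uniqueness needs proof.

Let $P$ be the projection onto $U$. Choose a convex neighborhood $O$ of the feasible set so small that every face meeting $P(O)$ contains a feasible point. A segment in $O$ splits into finitely many pieces, on each of which $P$ is the projection onto the affine hull of such a face. By Assumption 2, for $z,z'\in O$ there is therefore a symmetric $D$ with
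$$P(z)-P(z')=D(z-z'),\qquad0\preceq D\preceq I,\qquad ADA^\top\succeq c_0I.\tag{4.4}$$

We have $\tilde u_{k+1}=P(z_k)$, where $z_k=u_k-\epsilon\nabla f(u_k)+A^\top\mu_k$. On a bounded run, Lemma 3 gives an index $j\le N$ with $\chi_j\le C/\sqrt N$. In the scaled problem, $\nu$ and $K_1$ are $O(\epsilon)$. Hence, for $k\ge N$,
$$\Delta_k\le\mathcal L_j-\varphi^*\le C(N^{-1/2}+\epsilon).$$
By Lemma 1 and (3.5), $\chi_k$, $r_k$ and $\mu_k$ are then uniformly small. So we can fix $N$ such that, for all small $\epsilon$, every bounded run has $z_k\in O$ for $k\ge N$.

Now take two bounded runs with $p_0=0$ and $q_0\ne0$. Here $\gamma_k=A^\top Ap_k+O(\epsilon\|p_k\|)$. Since $\|A\|^2<2(2-t)$, (4.1) gives, for small $\epsilon$,
$$Q_{k+1}-Q_k\ge2\pi_k+c_0(\|Ap_k\|^2+\|e_k\|^2)-C\epsilon\|p_k\|^2.\tag{4.5}$$
The iteration maps are uniformly Lipschitz, so $\|p_k\|\le C\|q_0\|$ for $k\le N$. Thus $Q_N\ge(1/\theta-C\epsilon)\|q_0\|^2>0$ for small $\epsilon$.

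For $k\ge N$, apply (4.4) to the difference $v=p_k-\gamma_k+A^\top q_k$ of the points $z_k$. Then $p_k+e_k=Dv$ and $A^\top q_k-\gamma_k-e_k=(I-D)v$, so
$$\pi_k=v^\top D(I-D)v\ge\|D^{1/2}(I-D)v\|^2.$$
Consequently
$$c_0\|q_k\|\le\|D^{1/2}A^\top q_k\|\le\sqrt{\pi_k}+\|\gamma_k\|+\|e_k\|,$$
and (4.5) yields
$$Q_{k+1}-Q_k\ge c_0\|q_k\|^2-C\epsilon\|p_k\|^2.$$

If $Q_k>0$, the definition of $Q$ shows that both $\|p_k\|^2$ and $Q_k$ are at most $C\|q_k\|^2/\theta$. Since $\epsilon/\theta\le1/\xi_0$, for large $\xi_0$ we get $Q_{k+1}\ge(1+c_0\theta)Q_k$. By induction $Q_k\to\infty$, which contradicts boundedness. □

To cover small dual steps we use generic data. Replace $f(u)$ by $f(u)+c^\top u$, and let $(c,b)$ range over $\mathbb R^n\times\operatorname{int}AU$. Define the Lipschitz maps
$$P(z)=\arg\min_{v\in U}\{g(v)+\tfrac12\|v-z\|^2\},\qquad\Psi(z,\lambda)=\big(P(z)-z-\nabla f(P(z))+A^\top\lambda,\ AP(z)\big).$$
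KKT pairs correspond one-to-one to solutions of $\Psi=(c,b)$, through $u=P(z)$ and $z=u-\nabla f(u)-c+A^\top\lambda$. The next lemma is a standard Sard-type argument; compare [6, 16].

**Lemma 6.** Let $Z\subset\mathbb R^n$ be null. For almost every $(c,b)$, at each solution of $\Psi=(c,b)$ we have $z\notin Z$, and $\Psi$ has a nonsingular derivative there. For these data $\mathcal W$ is finite, and on each bounded set of points $(z,\lambda)$,
$$\operatorname{dist}((P(z),\lambda),\mathcal W)\le C\|\Psi(z,\lambda)-(c,b)\|.\tag{4.6}$$

**Proof.** A Lipschitz map of $\mathbb R^{n+m}$ into itself is differentiable almost everywhere and sends null sets to null sets. By the area formula [17], it also sends the points with singular derivative to a null set. This proves the first claim.

Near each solution $(z^*,\lambda^*)$ we then have $\|\Psi(z,\lambda)-(c,b)\|\ge c_0\|(z-z^*,\lambda-\lambda^*)\|$. The solutions are thus isolated, and they form a compact set, so they are finitely many. This also proves (4.6) near them. Elsewhere (4.6) follows by compactness. □

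The following theorem adapts the scheme of [9, 10, 11]. It uses the center-stable manifold theorem [12, Theorem 5.1] in this form: if a map is $C^1$ near a fixed point and its derivative has an eigenvalue of modulus greater than $1$, then the points whose forward orbits stay in a suitable neighborhood form a null set.

**Theorem 5.** Let $f$ be $C^2$ near $U$, let $U$ have nonempty interior, and let $U$ and $g$ be semialgebraic. Fix any $\beta,\xi>0$ and $H\succeq\underline\eta I$. For almost every $(c,b)$, and all but countably many $t\in(0,1]$ with $t\ell<2\underline\eta$, the compact set $\mathcal G$ is null.

**Proof.** By (2.5), condition (2.3) holds for some $\rho$. Change variables so that $H=I$. The map $P$ is semialgebraic, so it is $C^1$ outside a closed null set $Z$. Take $(c,b)$ as in Lemma 6. Since $\mathcal W$ is finite and $w_{k+1}-w_k\to0$, each bounded run converges to a KKT pair.

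Fix such a pair. The map $\mathcal T$ is $C^1$ near it. Let $D=P'(z)$ and $W=\nabla^2F(u)$ there. The matrix $D$ is symmetric positive semidefinite, because $P$ is the gradient of a convex function. Also $AD\ne0$, because $\Psi'$ is nonsingular. The derivative of $\mathcal T$ is
$$p^+=(1-t)p+tD(p-Wp+A^\top q),\qquad q^+=q+\xi Ap^+.$$
For $s>0$ consider the symmetric matrix
$$S(s)=(1+s/t)I-D^{1/2}\big(I-W+\xi(1+1/s)A^\top A\big)D^{1/2}.$$
It is positive definite for large $s$ and has a negative eigenvalue for small $s$. Hence $S(s)v=0$ for some $s>0$ and $v\ne0$. Then $p=D^{1/2}v\ne0$ and $q=\xi(1+1/s)Ap$ form an eigenvector with eigenvalue $1+s$. By the center-stable manifold theorem, $\mathcal G$ lies in a countable union of iterated preimages of null sets.

Write $d(u,\lambda)$ for the direction of Step 1. Almost everywhere, $\det\mathcal T'=\det(I+t\,\partial_ud)$. At each point this vanishes for at most $n$ values of $t$. So, for all but countably many $t$, it is nonzero almost everywhere. For these $t$, the area formula shows that preimages of null sets under $\mathcal T$ are null. □

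## 5 An extension to inexact multiplier updates

We return to arbitrary matrices and steps, and allow errors in Step 3:
$$\lambda_{k+1}=\lambda_k+\xi r_{k+1}+\zeta_{k+1}.$$
The point $w_0$ is fixed, and $w_k,H_k,t_k$ are adapted to a filtration $\{\mathcal F_k\}$. Thus the implementation may react to all past errors. Write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. For a fixed $\alpha\in(0,1]$, assume that
$$\mathbb E_k\zeta_{k+1}=0,\qquad\|\zeta_{k+1}\|\le\varepsilon,\qquad\mathbb E_k\|\zeta_{k+1}\|^2\ge\alpha\varepsilon^2.$$
Noise is known to drive gradient methods away from smooth strict saddles [13, 14]. The proof below needs no negative curvature. It uses instead that the ALF is affine in $\lambda$, so that the errors do not raise its mean.

**Theorem 6.** For every sufficiently small $\varepsilon>0$ there is a stopping time $k_\varepsilon$ such that
$$\|r_k\|\ge R_0/2,\qquad\|\lambda_{k+1}\|\ge\|\lambda_k\|+\xi R_0/4\qquad\forall k\ge k_\varepsilon,\tag{5.1}$$
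and the following hold.

(a) Under Assumption 1 alone, $\mathbb Ek_\varepsilon\le C\varepsilon^{-4}$. In particular, $k_\varepsilon<\infty$ almost surely.

(b) For almost every $(c,b)$, $\mathbb Ek_\varepsilon\le C\log(1/\varepsilon)$.

The constants do not depend on $\varepsilon$ or on the rule for choosing $H_k$ and $t_k$.

**Proof.** Let $\varepsilon\le\xi R_0/4$. Lemma 2 with $J=2\xi R_1$ gives $\lambda_k^\top r_j\ge R_0\|\lambda_k\|-C_1$ for $j=k,k+1$. Fix $M>\max\{2C_1/R_0,\|\lambda_0\|\}$, and let $k_\varepsilon$ be the first $k$ with $\|\lambda_k\|\ge M$. Whenever $\|\lambda_k\|\ge M$, both $r_k$ and $r_{k+1}$ have component at least $R_0/2$ along $\lambda_k$. So (5.1) follows by induction.

Up to time $k_\varepsilon$, both $\lambda_k$ and $\mathcal L_k$ are uniformly bounded, and
$$\mathcal L_{k+1}=\mathcal L_k-\Delta_k-\zeta_{k+1}^\top r_{k+1}.\tag{5.2}$$
Here $\Delta_k$ and $r_{k+1}$ are $\mathcal F_k$-measurable. All sums below are first stopped at $\min\{k_\varepsilon,N\}$, and then $N\to\infty$.

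(a) By (5.2) and Lemma 1, $\mathbb E\sum_{k<k_\varepsilon}\|r_{k+1}\|^2\le C$. For $k<k_\varepsilon$,
$$\mathbb E_k\|\lambda_{k+1}\|^2-\|\lambda_k\|^2\ge\alpha\varepsilon^2-2\xi M\|r_{k+1}\|\ge\tfrac12\alpha\varepsilon^2-C\varepsilon^{-2}\|r_{k+1}\|^2.$$
Summing gives $\varepsilon^2\,\mathbb Ek_\varepsilon\le C(1+\varepsilon^{-2})$.

(b) Take $(c,b)$ as in Lemma 6, and let $k<k_\varepsilon$. By (2.4), the bounded point $z=\tilde u_{k+1}-G_k-H_kd_k$ satisfies $P(z)=\tilde u_{k+1}$. Moreover,
$$\Psi(z,\lambda_k)-(c,b)=\big(\nabla f(u_k)-\nabla f(\tilde u_{k+1})+\beta A^\top r_k+H_kd_k,\ r(\tilde u_{k+1})\big).$$
This has norm at most $C(\|d_k\|+\|r_{k+1}\|)\le C\sqrt{\Delta_k}$. By (4.6), some $w^*=(u^*,\lambda^*)\in\mathcal W$ satisfies $\|w_k-w^*\|^2\le C\Delta_k$.

Since $\mathcal L(w^*)=\mathcal L(u^*,\lambda_k)$,
$$\mathcal L_k-\mathcal L(w^*)=G_k^\top(u_k-u^*)+g(u_k)-g(u^*)+O(\Delta_k).$$
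This is at most $C\Delta_k$ by (3.1). It is at least $-C\Delta_k$ by the KKT condition at $w^*$, because $G_k$ differs from its value at $w^*$ by $O(\sqrt{\Delta_k})$. With the finite set $\mathcal V=\mathcal L(\mathcal W)$, we have shown that
$$\operatorname{dist}(\lambda_k,\Lambda)^2+\operatorname{dist}(\mathcal L_k,\mathcal V)\le C\Delta_k.\tag{5.3}$$

Define a potential $\Phi$ by
$$\Phi'(s)=\big(\operatorname{dist}(s,\mathcal V)+2\varepsilon^2/\xi\big)^{-1}.$$
Its oscillation on a fixed bounded interval is $O(\log(1/\varepsilon))$. Put $a=1/\Phi'(\mathcal L_k)$. Since $1/\Phi'$ is $1$-Lipschitz, integration gives
$$\Phi(\mathcal L_k)-\Phi(\mathcal L_k-s)\ge\log(1+s/a)\qquad\forall s>-a.$$

Let $X=\zeta_{k+1}^\top r_{k+1}/(a+\Delta_k)$. From $\xi\|r_{k+1}\|^2\le\Delta_k$ and $\varepsilon^2/\xi\le a/2$, we obtain
$$\mathbb E_kX=0,\qquad|X|\le\tfrac12,\qquad X^2\le\frac{\Delta_k}{2(a+\Delta_k)}.$$
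Now use (5.2), the inequality $\log(1+X)\ge X-X^2$, and (5.3):
$$\Phi(\mathcal L_k)-\mathbb E_k\Phi(\mathcal L_{k+1})\ge\log\frac{a+\Delta_k}a+\mathbb E_k\log(1+X)\ge\frac{\Delta_k}{2(a+\Delta_k)}\ge c_0\vartheta_k,$$
where $\vartheta_k=\min\{1,\operatorname{dist}(\lambda_k,\Lambda)^2/\varepsilon^2\}$. Hence $\mathbb E\sum_{k<k_\varepsilon}\vartheta_k\le C\log(1/\varepsilon)$.

Finally, let $\varepsilon$ be so small that distinct points of $\Lambda$ are more than $6\varepsilon$ apart. If $\lambda_k+\xi r_{k+1}$ is farther than $2\varepsilon$ from $\Lambda$, then $\vartheta_{k+1}=1$. Otherwise it is within $2\varepsilon$ of one $\lambda'\in\Lambda$, and $\vartheta_{k+1}\ge\|\lambda_{k+1}-\lambda'\|^2/(9\varepsilon^2)$. In both cases $\mathbb E_k\vartheta_{k+1}\ge\alpha/9$. Therefore
$$\frac\alpha9\,\mathbb Ek_\varepsilon\le\mathbb E\sum_{k<k_\varepsilon}\vartheta_{k+1}\le1+C\log(1/\varepsilon).\qquad\square$$

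**Remark 4.** The logarithmic order is sharp. With constant steps and $w_0\in\mathcal G$, the perturbed run stays within $C^k\varepsilon$ of the bounded exact run. Hence $k_\varepsilon\ge c_0\log(1/\varepsilon)$ for small $\varepsilon$.

## 6 Applications

### 6.1 The effect of the line search

Theorem 3 does not extend to the Armijo rule, and the errors in Theorem 6 cannot be replaced by a random initial multiplier. Consider
$$\min\{\tfrac32x^2+3y^2\mid2x+y=0,\ x,y\in[-1,1]\},$$
with $\beta=1$, $H_k^x=1$ and $H_k^y=4$. Then $H_k=5I$, and (4.2) holds with $\kappa=9/5$. So for every constant step in $(0,1]$, exactly one initial multiplier succeeds.

**Proposition 1.** Let $\sigma=1/9$. For every sufficiently small $\xi$ there is an open interval of $\rho$ with the following property. If $x_0=y_0\in(0,\frac12]$ and $\lambda_0\in[3.2\,\xi x_0,\ 3.9\,\xi x_0]$, then the Armijo run converges to the KKT pair $0$.

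**Proof.** Use the coordinates $p=(x+y)/2$ and $q=(x-y)/2$. Then $\mathcal L=9p^2+5q^2-\lambda(3p+q)$. While the bounds are inactive,
$$d_p=-(18p-3\lambda)/10,\qquad d_q=(\lambda-10q)/10.$$
Test (2.3) reads $t(9d_p^2+5d_q^2)\le10(1-\rho)(d_p^2+d_q^2)$. For $\rho\in(0.1,0.5)$, the step $1/9$ always passes. The unit step passes exactly when $|d_q|\ge\gamma|d_p|$, where $\gamma=\sqrt{(10\rho-1)/(5-10\rho)}$.

Put $S=\lambda/(\xi p)$ and $Y=(\lambda-10q)/(\xi p)$. Uniformly for bounded $(S,Y)$,
$$\frac{p^+}p=1-\frac{9t}5+O(\xi),\qquad S^+=\frac p{p^+}S+3+O(\xi),\qquad Y^+=(1-t)\frac p{p^+}Y+3+O(\xi).$$
The unit step passes exactly when $\Theta:=|Y|/(18-3\xi S)\ge\gamma/\xi$.

After a unit step, $\lambda^+-10q^+=\xi(3p^++q^+)$. So the state lies on the line $Y=(30+\xi S)/(10+\xi)$. Let $\Sigma$ be the part of this line with $S\in[-2,3]$. On $\Sigma$, the function $\Theta=\frac16+O(\xi)$ is strictly increasing in $S$. Hence, for an open interval of $\rho$, the test on $\Sigma$ becomes $S\ge S_c$ with $S_c\in(\frac13,\frac23)$. There are two cases.

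- If $S\in[S_c,3]$, a unit step gives $S^+=3-\frac54S+O(\xi)\in(-2,3)$.
- If $S\in[-2,S_c)$, the step $1/9$ gives $S^+=3+\frac54S+O(\xi)$ and $Y^+=\frac{19}3+O(\xi)$. The next step is therefore a unit step, and $S^{++}=-\frac34-\frac{25}{16}S+O(\xi)\in(-2,3)$.

Thus the run returns to $\Sigma$ forever. Initially $Y=S\in[3.2,3.9]$, so the first step is a unit step and lands in $\Sigma$. Each step multiplies $|p|$ by $\frac45+O(\xi)$, while $q$ and $\lambda$ are $O(\xi|p|)$. The bounds therefore stay inactive, and the run converges to $0$. □

### 6.2 Economic dispatch

The dispatch model of [1] has bounded outputs $p_{i,t}$, ramp variables $q_{i,t}\in[-D_i,U_i]$, and the constraints
$$\sum_ip_{i,t}=p_{D,t},\qquad-p_{i,t}+p_{i,t-1}+q_{i,t}=0.$$
The experiments there use convex costs and $\lambda_0=\mathbf 1$. Suppose that some feasible schedule satisfies all bounds strictly, so that Assumption 1 holds.

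Then $\mathbf 1\notin\Lambda$. Indeed, this multiplier would force $q_{i,t}=U_i$ for all $i$. But $\sum_iq_{i,t}$ is the same for all feasible schedules, and it is less than $\sum_iU_i$ for the strictly feasible one. Since $\nu=0$ and $\Lambda$ is convex, Theorem 2 applies with $\operatorname{dist}(\mathbf 1,\operatorname{conv}\Lambda)>0$. Hence, for every sufficiently small $\xi$, every run with $\lambda_0=\mathbf 1$ escapes.

We have not determined whether the value $\xi=10^{-3}$ used in [1] lies below this threshold. The reported runs stop within 32 iterations, whereas the time scale in (3.6) is $\beta/\xi=2\times10^6$. Their good accuracy is therefore compatible with later escape.

## 7 Conclusions

Dual descent makes the augmented Lagrangian monotone, but it does not find the Lagrange multiplier. With constant steps, convergence typically requires an initial point in a null set, and under Theorem 4 it requires one particular initial multiplier. With any admissible implementation, small persistent random errors lead to permanent infeasibility. A global complexity bound is therefore impossible for these algorithms unless the multiplier update is changed, for example as in [6, 7] or in the scaled method of [5].

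Three questions remain open here.

(i) Describe the escape for unbounded $U$ and for nonlinear constraints.

(ii) Treat the variants [2, 3] in which the line search also moves the multiplier.

(iii) Decide whether $\mathcal G$ is generically null for nonconvex problems with $t=1$ and small $\xi$. Theorems 1, 2 and 6 cover this case, but the countable exceptional set in Theorem 5 may contain $t=1$.

## References

[1] J. Jian, G. Ma, X. Xu, D. Han. Monotone splitting SQP algorithms for two-block nonconvex optimization problems with general linear constraints and applications. arXiv:2301.12675.

[2] J. Jian, C. Zhang, J. Yin, L. Yang, G. Ma. Monotone splitting sequential quadratic optimization algorithm with applications in electric power systems. J. Optim. Theory Appl. 186 (2020).

[3] J. Jian, P. Liu, J. Yin, C. Zhang, M. Chao. A QCQP-based splitting SQP algorithm for two-block nonconvex constrained optimization problems with application. J. Comput. Appl. Math. 390 (2021).

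[4] J. Jian, W. Chen, C. Tang, J. Yin. A partially feasible distributed SQO method for two-block general linearly constrained smooth optimization. arXiv:2309.14835.

[5] K. Sun, X. A. Sun. Dual descent ALM and ADMM. arXiv:2109.13214.

[6] J. Zhang, Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. SIAM J. Optim. 30 (2020).

[7] H. Lin, J. Yang, S. Chen, S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172.

[8] Y. Wang, W. Yin, J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. J. Sci. Comput. 78 (2019).

[9] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. Math. Program. 176 (2019).

[10] D. Davis, D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. Found. Comput. Math. 22 (2022).

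[11] A.-A. Muşat, N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804.

[12] M. W. Hirsch, C. C. Pugh, M. Shub. *Invariant Manifolds.* Springer, 1977.

[13] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. Ann. Probab. 18 (1990).

[14] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan. How to escape saddle points efficiently. ICML, 2017.

[15] R. A. Smith. Existence of periodic orbits of autonomous ordinary differential equations. Proc. Roy. Soc. Edinburgh Sect. A 85 (1980).

[16] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26 (2016).

[17] L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.
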